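# How to verify strict local minima of infinite-dimensional optimization problems without coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an a-posteriori test for the existence of a local solution near a computed one. Coercivity of the second derivative is replaced by lower bounds for finitely many auxiliary problems. We apply the test to box-constrained semilinear elliptic tracking problems on Lipschitz domains of dimension at most three. With sufficiently accurate computations it succeeds at every strict local minimum, where "local" refers to the distance of the states. The control cost may vanish if there are no state constraints. Pointwise state constraints are allowed if the control cost is strongly convex and a linearized Slater condition holds. Under quadratic growth, the number of auxiliary problems is independent of the accuracy, and logarithmically many of them verify the growth up to the error radius. The test does not prove local uniqueness.

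**Mathematics Subject Classification (2020).** Primary 49K20; Secondary 49M25, 65G20, 65N15.

**Keywords.** optimal control, numerical verification, degenerate minima, bang-bang control, state constraints.

## 1. Introduction

We study the non-convex problem

$$\min_{u\in\mathcal F} f(u) \tag{1.1}$$

on a subset $\mathcal F$ of a Hilbert space $U$. Given a computed point $u_h\in\mathcal F$, we want to prove that (1.1) has a local solution nearby.

Wachsmuth and Rösch [15, Theorem 2.5] treat closed convex $\mathcal F$ and $f\in C^2(U)$. They assume

$$\begin{aligned}
f'(u_h)(u-u_h)&\ge-\epsilon\|u-u_h\|_U &&\forall u\in\mathcal F,\\
f''(u_h)[v,v]&\ge\alpha_0\|v\|_U^2 &&\forall v\in U,\\
\|f''(u)-f''(u_h)\|&\le L_0\|u-u_h\|_U &&\forall u\in\mathcal F,\ \|u-u_h\|_U\le R_0.
\end{aligned}\tag{1.2}$$

If $\alpha_0r-\frac{L_0}2r^2>\epsilon$ for some $r\in(0,R_0)$, they obtain a local solution within distance $r$ at which $f''$ is coercive.

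Coercivity is much stronger than local optimality. It excludes degenerate minima, minima at which $f''$ is positive only on the critical cone, and elliptic control problems without control cost. The setting also excludes the two-norm discrepancy, as [15] points out, and the non-convex feasible sets produced by state constraints.

The other local verification results known to us also rest on coercivity. They concern regularized elliptic problems [13], finite-dimensional controls [2], and ordinary differential equations [16]. For unregularized elliptic problems, the error estimator of Fuica and Jork [9] assumes growth at the unknown solution. In [10] they give quantitative conditions on an exact stationary point that imply the second-order condition of Casas [7]. Ahmad Ali, Deckelnick and Hinze [1] prove global optimality if a norm of the adjoint state is below an explicit threshold.

Our test uses auxiliary problems that differ from (1.1) by a quadratic penalty of fixed finite rank $n$. We apply it to semilinear elliptic tracking problems with box constraints in two cases:

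- the control cost is $\frac\nu2\|u\|_{L^2}^2$ with $\nu\ge0$, and there are no state constraints;
- the control cost is continuous and strongly convex, and pointwise state constraints may be present.

The first case includes bang-bang and singular controls. In both cases the test yields a local solution and an explicit error bound (Theorem 4.6).

The main result, Theorem 4.7, is that the test succeeds at *every* local solution that is strict with respect to the distance of the states. With state constraints, a linearized Slater condition is required. No second-order condition, strict complementarity, assumption on the switching set or $H^2$-regularity is used. If $f$ grows with order $k$ and objective values are enclosed with accuracy $\delta$, the verified radius is $O(\delta^{1/k})$. For $k=2$, the number of auxiliary problems does not depend on $\delta$.

The conclusion differs from that of [15]: quadratic growth is verified only up to the error radius, and uniqueness is not verified. Our bound on the number of auxiliary problems is exponential in $n$, and the a-priori value of $n$ can be large. We report no computations.

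Several ingredients are classical. Convexification by a proximal term goes back to Bertsekas [5], finite-dimensional reduction is used as in Amann [3], and lower envelopes of paraboloids appear in [6]. The penalization of cell averages is borrowed from data assimilation [4]. The expansion in Lemma 4.4 follows [1], a Caccioppoli estimate near level sets of the adjoint state is used in [10], and gap functions serve as error measures in [12]. What we add is a rank that is independent of the accuracy, even for $\nu=0$, together with bounds that have no duality gap near a local solution.

Section 2 contains the abstract test, and Section 3 determines when it succeeds. The control problem is treated in Section 4. Section 5 gives an example to which our result applies although local uniqueness cannot be verified robustly.

## 2. A verification condition for nonlinear programming

We begin with the setting.

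**Assumption 2.1.** The set $\mathcal F$ is non-empty and weakly sequentially compact, and $f:\mathcal F\to\mathbb R$ is weakly sequentially lower semicontinuous. The map $S$ from $\mathcal F$ into a Hilbert space $Y$ is injective, continuous and weakly sequentially continuous. A bounded linear map $\Lambda:Y\to\mathbb R^n$ and a number $\alpha>0$ are fixed.

Unless stated otherwise, "local" refers to the distance $\|S(u)-S(u')\|_Y$. Local solutions in this sense are also local solutions in the norm of $U$. For $\xi\in\mathbb R^n$ we define

$$f_\xi(u):=f(u)+\tfrac12|\Lambda S(u)-\xi|^2,\qquad m(\xi):=\min_{u\in\mathcal F}f_\xi(u).$$

The minimum is attained. The function $m$ is continuous, because $m-\frac12|\cdot|^2$ is finite and concave.

**Definition 2.2.** A pair $(b,z)\in\mathbb R\times Y$ is a *lower model at $\xi$* if

$$f_\xi(u)\ge b+\tfrac\alpha2\|S(u)-z\|_Y^2\qquad\forall u\in\mathcal F. \tag{2.1}$$

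Its *defect* is $m(\xi)-b\ge0$.

Lower models will be obtained from approximate stationary points of $f_\xi$. The test reads as follows.

**Assumption 2.3.** We are given $u_h\in\mathcal F$, a number $f^+\ge f(u_h)$, and lower models $(b_i,z_i)$ at points $\xi_i$, $i=0,\dots,J$. There are $0<\rho\le\rho'$ and $c\ge0$ such that $|\Lambda S(u_h)-\xi_0|\le\rho$ and

$$\psi(\xi):=\max_{0\le i\le J}\Big(b_i-\tfrac12|\xi-\xi_i|^2\Big)>f^++c|\xi-\xi_0|^2\quad\text{if }\rho\le|\xi-\xi_0|\le\rho'. \tag{2.2}$$

Condition (2.2) can be checked by finitely many inequalities. One covers the annulus by small boxes and assigns an index $i$ to each box. By concavity, it suffices to test the vertices. For existence alone one takes $\rho'=\rho$ and $c=0$.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.3 hold, and set*

$$r_+^2:=\frac{2(f^+-b_0)+\rho^2}{\alpha}.$$

*Then (1.1) has a local solution $\bar u$ with $f(\bar u)\le f^+$, $|\Lambda S(\bar u)-\xi_0|<\rho$ and $\|S(\bar u)-z_0\|_Y\le r_+$. Moreover,*

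$$f(u)\ge f(\bar u)+\frac{c\alpha}{1+2c}\Big(\|S(u)-z_0\|_Y^2-r_+^2\Big) \tag{2.3}$$

*for all $u\in\mathcal F$ with $|\Lambda S(u)-\xi_0|\le\rho'$.*

*Proof.* Write $t(u)=|\Lambda S(u)-\xi_0|$. The set $\mathcal F'=\{u\in\mathcal F:t(u)\le\rho'\}$ is weakly sequentially compact and contains $u_h$. Let $\bar u$ minimize $f$ on it, so that $f(\bar u)\le f^+$.

By (2.1), $f(u)\ge\psi(\Lambda S(u))$ on $\mathcal F$. Hence (2.2) forces $t(\bar u)<\rho$. Thus $\mathcal F'$ is a neighborhood of $\bar u$ in $\mathcal F$, and $\bar u$ is a local solution. The lower model at $\xi_0$ gives

$$f(u)-f(\bar u)\ge-(f^+-b_0)+\tfrac\alpha2\|S(u)-z_0\|_Y^2-\tfrac12t(u)^2. \tag{2.4}$$

For $u=\bar u$ this yields the error bound.

On $\mathcal F'$ we also have $f(u)-f(\bar u)\ge c(t(u)^2-\rho^2)$. This follows from minimality if $t(u)\le\rho$, and from (2.2) otherwise. Adding $2c$ times (2.4) proves (2.3). □

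To compare with [15], take $S=\mathrm{id}$ and intersect the feasible set with the closed ball of radius $R_0$ around $u_h$. Weaken the second line of (1.2) to

$$f''(u_h)[v,v]+|\Lambda v|^2\ge\alpha_0\|v\|_U^2, \tag{2.5}$$

and suppose $2\alpha:=\alpha_0-L_0R_0>0$. Then every $f_\xi$ is strongly convex with modulus $2\alpha$ on this set, and Assumption 2.1 holds. If $u'$ satisfies the first line of (1.2) for $f_\xi$, Young's inequality shows that $(f_\xi(u')-\epsilon^2/(2\alpha),u')$ is a lower model.

For $n=0$, condition (2.2) is void and $\rho$ is arbitrary. We recover the existence result of [15] up to constants, with radius $2\epsilon/(\alpha_0-L_0R_0)$, provided this is less than $R_0$. For $n\ge1$, the Hessian may have $n$ non-positive eigenvalues.

## 3. On the solvability of the verification condition

Let Assumption 2.1 hold with $\Lambda\ne0$. Fix $\bar u\in\mathcal F$, and set $\bar y=S(\bar u)$ and $\bar\xi=\Lambda\bar y$.

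**Assumption 3.1.** The pair $(f(\bar u),\bar y)$ is a lower model at $\bar\xi$.

This is not a sufficient optimality condition. In the situation of (2.5) it holds at every stationary point, including saddle points.

We say that $f$ has *growth of order* $k\ge2$ at $\bar u$ if $f(u)\ge f(\bar u)+c_0\|S(u)-\bar y\|_Y^k$ holds locally for some $c_0>0$.

**Lemma 3.2.** *Under Assumption 3.1, $m(\bar\xi)=f(\bar u)$, and every minimizer $u_\xi$ of $f_\xi$ satisfies*

$$\|S(u_\xi)-\bar y\|_Y\le\frac{2\|\Lambda\|}\alpha|\xi-\bar\xi|. \tag{3.1}$$

*If $\bar u$ is a strict local solution and $R>0$ is small enough, then $m(\xi)>f(\bar u)$ for $0<|\xi-\bar\xi|\le2R$. Under growth of order $k$, there is in addition $c_1>0$ with*

$$m(\xi)\ge f(\bar u)+c_1|\xi-\bar\xi|^k\qquad\text{for }|\xi-\bar\xi|\le2R. \tag{3.2}$$

*Proof.* The first claim is immediate. Put $e=S(u_\xi)-\bar y$ and $t=|\xi-\bar\xi|$. Then

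$$f(\bar u)+\tfrac12t^2\ge f_\xi(u_\xi)=f_{\bar\xi}(u_\xi)-\Lambda e\cdot(\xi-\bar\xi)+\tfrac12t^2\ge f(\bar u)+\tfrac\alpha2\|e\|_Y^2-\|\Lambda\|\,\|e\|_Y\,t+\tfrac12t^2,$$

which gives (3.1).

For small $R\le\frac12$ and $t\le2R$, the point $u_\xi$ therefore lies in a neighborhood where $\bar u$ is the only minimizer. Hence $m(\xi)\ge f(\bar u)$, and equality requires $u_\xi=\bar u$ and $\xi=\bar\xi$.

Now assume growth of order $k$ on that neighborhood. If $|\Lambda e|\le t/2$, then $m(\xi)-f(\bar u)\ge t^2/8$. Otherwise, $m(\xi)-f(\bar u)\ge c_0(t/(2\|\Lambda\|))^k$. □

Let $\bar u$ be a strict local solution and fix such an $R$. For $0<\rho\le R$ define

$$g(\rho):=\min\{m(\xi)-f(\bar u):\ \rho/4\le|\xi-\bar\xi|\le2R\}.$$

Lemma 3.2 and $m(\xi)\le f_\xi(\bar u)$ give $0<g(\rho)\le\rho^2/32$. We say that the data of the test have *accuracy $\delta$* if all defects are at most $\delta$ and

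$$f(u_h)\le f^+\le f(\bar u)+\delta,\qquad|\Lambda S(u_h)-\bar\xi|\le2R,\qquad|\Lambda S(u_h)-\xi_0|\le\rho/4.$$

These conditions describe when the test succeeds. They need not be checked in order to apply Theorem 2.4.

**Theorem 3.3.** *Let $\bar u$ be a strict local solution satisfying Assumption 3.1, and let $0<\rho\le R$. Let $\xi_1,\dots,\xi_J$ be a maximal $\sqrt{g(\rho)/2}$-separated subset of the sphere $|\xi-\xi_0|=\rho$. If the data have accuracy $\delta\le g(\rho)/4$, then Assumption 2.3 holds with $\rho'=\rho$ and $c=0$. Furthermore,*

$$\|\bar y-z_0\|_Y\le r_+\le\rho\sqrt{2/\alpha},\qquad J\le C_n\big(\rho^2/g(\rho)\big)^{(n-1)/2}.$$

*Proof.* Write $g=g(\rho)$. Since $m(\Lambda S(u_h))\le f(u_h)<f(\bar u)+g$, we have $|\Lambda S(u_h)-\bar\xi|<\rho/4$. Hence

$$|\xi_0-\bar\xi|\le\rho/2. \tag{3.3}$$

For $i\ge1$ it follows that $\rho/2\le|\xi_i-\bar\xi|\le2R$, and so $b_i\ge f(\bar u)+g-\delta$. Each $\xi$ on the sphere is within $\sqrt{g/2}$ of some $\xi_i$. Therefore

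$$\psi(\xi)\ge f(\bar u)+g-\delta-g/4\ge f^++g/4.$$

Next, $b_0\ge m(\xi_0)-\delta\ge f(\bar u)-\delta$, so that $\alpha r_+^2\le4\delta+\rho^2\le2\rho^2$. We also have $f(\bar u)\le m(\Lambda S(u_h))\le f^+$. Inserting $\bar u$ in the lower model at $\xi_0$ and using (3.3) gives $\|\bar y-z_0\|_Y\le r_+$. The estimate of $J$ is the packing bound for a sphere. □

Under a growth condition, the radius and the cost can be expressed in terms of $\delta$.

**Theorem 3.4.** *Let Assumption 3.1 and growth of order $k$ hold. For small $\delta>0$ put $\rho=4(4\delta/c_1)^{1/k}$. Then data of accuracy $\delta$, with points chosen as in Theorem 3.3, pass the test with*

$$r_+\le C\delta^{1/k},\qquad J\le C\delta^{-(n-1)(\frac12-\frac1k)}.$$

*For $k=2$, a choice of $J\le C(1+\log(R/\rho))$ points passes the test with $\rho'=R$, $c=c_1/128$ and the same bound on $r_+$. The constant $C$ is independent of $\delta$.*

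*Proof.* By (3.2), $g(\rho)\ge c_1(\rho/4)^k=4\delta$. The first claim follows from Theorem 3.3.

Let $k=2$ and $\theta=\sqrt{c_1/32}$. Since $c_1\le\frac12$, we have $\theta\le\frac18$. In each shell $2^l\rho\le|\xi-\xi_0|\le\min(2^{l+1}\rho,R)$, $l\ge0$, choose a maximal $\theta2^l\rho$-separated set. Its size is bounded in terms of $n$ and $\theta$.

If $t=|\xi-\xi_0|\in[\rho,R]$, some chosen point satisfies $|\xi-\xi_i|\le\theta t$. By (3.3), $t/4\le|\xi_i-\bar\xi|\le2R$. Using $\delta=c_1\rho^2/64$ we obtain

$$\psi(\xi)-f^+\ge\frac{c_1}{16}t^2-2\delta-\frac{\theta^2}2t^2\ge\frac{c_1}{64}t^2.\qquad\square$$

The hypotheses of strictness and quadratic growth are necessary in the following sense.

**Proposition 3.5.** *(i) Let Assumption 3.1 hold. If Assumption 2.3 can be satisfied with $u_h=\bar u$ and $\xi_0=\bar\xi$ for every small $\rho$, then $\bar u$ is a strict local solution.*

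*(ii) Suppose that a sequence of data satisfies Assumption 2.3 with fixed $c>0$ and $\rho'$, and with $\xi_0\to\bar\xi$, $z_0\to\bar y$, $r_+\to0$. Then $f$ has quadratic growth at $\bar u$.*

*Proof.* (i) Let $u\ne\bar u$ be close to $\bar u$. If $\Lambda S(u)\ne\bar\xi$, then (2.2) gives $f(u)>f(\bar u)$. Otherwise Assumption 3.1 does.

(ii) Let $\bar u_l$ be the solutions from Theorem 2.4. Their states tend to $\bar y$. Compactness and injectivity give $\bar u_l\rightharpoonup\bar u$, and so $\liminf f(\bar u_l)\ge f(\bar u)$. Now pass to the limit in (2.3) for fixed $u$ with $|\Lambda S(u)-\bar\xi|<\rho'$. □

## 4. Application to a semilinear elliptic control problem

From now on $U=Y=L^2(\Omega)$, with norm $\|\cdot\|$. We minimize

$$f(u)=\tfrac12\|y-y_d\|^2+j(u) \tag{4.1}$$

subject to

$$-\Delta y+d(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u\in U_{ad}=\{u:u_a\le u\le u_b\}, \tag{4.2}$$

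and possibly to the state constraints

$$y_a\le y\le y_b\quad\text{in }\bar\Omega. \tag{4.3}$$

**Assumption 4.1.** The domain $\Omega\subset\mathbb R^N$, $N\le3$, is bounded and Lipschitz, and $y_d\in L^2(\Omega)$. The function $d\in C^2(\mathbb R)$ satisfies $d(0)=0$ and $d'\ge0$. The bounds $u_a\le u_b$ are measurable with $|u_a|,|u_b|\le u_*$ for a constant $u_*>0$. The feasible set $\mathcal F$ is non-empty. One of the following holds.

- **(A)** $j(u)=\frac\nu2\|u\|^2$ with $\nu\ge0$, and (4.3) is absent.
- **(B)** $j$ is continuous on $U_{ad}$, and $j-\frac\nu2\|\cdot\|^2$ is convex for some $\nu>0$. If (4.3) is present, then $y_a<y_b$ are continuous on $\bar\Omega$, and $y_a<0<y_b$ on $\partial\Omega$.

We use some standard facts, see [11, Chapter 8] and [14, Chapter 4]. Let $0\le q\in L^\infty(\Omega)$, and let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi+q\varphi=w\in L^2(\Omega)$. Extended by zero, $\varphi$ satisfies

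$$\|\varphi\|\le c_P^2\|w\|,\qquad\|\varphi\|_\infty\le c_\infty\|w\|,\qquad|\varphi(x)-\varphi(x')|\le c_H\|\Delta\varphi\|\,|x-x'|^\beta. \tag{4.4}$$

Here $c_P$ is the Poincaré constant. The positive numbers $c_P,c_\infty,c_H,\beta$ depend only on $\Omega$, and we regard them as known.

The map $w\mapsto\varphi$ is compact into $C(\bar\Omega)$. Its adjoint defines solutions for measure data. This adjoint has norm at most $c_\infty$ and takes weak-$*$ convergent sequences to convergent sequences in $L^2(\Omega)$.

The solution map $S:L^2(\Omega)\to C(\bar\Omega)$ of the state equation is injective and continuously differentiable. It takes weakly convergent sequences to convergent ones. Hence $\mathcal F$, $f$ and $S$ are as in Assumption 2.1.

All states are bounded by $y_*:=c_\infty|\Omega|^{1/2}u_*$. Let $L>0$ bound $d'$ and $|d''|$ on $[-y_*-1,y_*+1]$, and put

$$K:=|\Omega|^{1/2}y_*+\|y_d\|+1.$$

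We also fix a bound $M\ge0$ for the multipliers of (4.3), with $M=0$ if (4.3) is absent.

**The penalty.** Take a uniform grid of cubes of diameter $H$, and let $T_1,\dots,T_n$ be those meeting $\Omega$. Let $\Pi e$ be the piecewise constant function of cell averages of the zero extension of $e$. Define

$$\Lambda e:=\Big(\sqrt{\lambda/|T_l|}\int_{T_l}e\,dx\Big)_{l=1}^n,\qquad\text{so that}\quad|\Lambda e|^2=\lambda\|\Pi e\|_{L^2(\mathbb R^N)}^2\le\lambda\|e\|^2.$$

In case (A), choose $\ell>0$ with $c_HK(1+Lc_P^2)(2\ell)^\beta\le1/(8L)$, and require

$$\lambda=Lc_\infty K,\qquad H\le\ell,\qquad\lambda(H/\pi)^2\max\{32Lu_*,\,2+4\ell^{-2}\}\le1. \tag{4.5}$$

In case (B), set $C_0=Lc_\infty(c_P^2K+c_\infty M)$ and require

$$\lambda=4C_0^2/\nu,\qquad(H/\pi)^2\le\nu/(4C_0). \tag{4.6}$$

The grid is independent of the mesh used to solve the equations. In case (A) it is also independent of $\nu$.

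**Lower models.** For $p\in L^2(\Omega)$ and $u\in U_{ad}$ we introduce the gap

$$\Gamma_p(u):=j(u)+(p,u)-\min_{\tilde u\in U_{ad}}\big(j(\tilde u)+(p,\tilde u)\big)\ge0.$$

**Lemma 4.2.** *Let $u,u'\in U_{ad}$, $v=u-u'$ and $G=\Gamma_p(u)+\Gamma_p(u')$. Then $\nu\|v\|^2\le4G$. In case (A), also $\int_\Omega|p|v^2\,dx\le8u_*G$.*

*Proof.* Let $u_p$ attain the minimum in the definition of $\Gamma_p$. Convexity of $j-\frac\nu2\|\cdot\|^2$ gives $\Gamma_p(u)\ge\frac\nu2\|u-u_p\|^2$.

In case (A) the minimization is pointwise. Where $|p|>2\nu u_*$, the function $t\mapsto pt+\frac\nu2t^2$ is monotone on $[u_a,u_b]$, with slope at least $|p|/2$ in modulus. The pointwise gap there is at least

$$\tfrac12|p||u-u_p|\ge|p||u-u_p|^2/(4u_*).$$

Elsewhere it is at least $\frac\nu2|u-u_p|^2\ge|p||u-u_p|^2/(4u_*)$.

The same estimates hold for $u'$. Both claims follow from $v^2\le2|u-u_p|^2+2|u'-u_p|^2$. □

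Thus even for $\nu=0$ the gap acts as a control cost with weight $|p|$. The non-convexity will turn out to carry the same weight.

Let $u'\in U_{ad}$ and $y'=S(u')$, and let $\mu$ be a finite signed measure on $\Omega$. We call $(u',\mu)$ *admissible for $\xi$* if

$$|\mu|(\Omega)\le M,\qquad\|\Lambda^*(\Lambda y'-\xi)\|\le1. \tag{4.7}$$

The state $y'$ need not satisfy (4.3). The associated adjoint state $p$ solves

$$-\Delta p+d'(y')p=y'-y_d+\Lambda^*(\Lambda y'-\xi)+\mu,\qquad p=0\text{ on }\partial\Omega. \tag{4.8}$$

Apart from $\mu$, the right-hand side has norm at most $K$.

**Lemma 4.3.** *Let $(u',\mu)$ be admissible for $\xi$, and let $u\in U_{ad}$ and $e=S(u)-y'$. With $G$ as in Lemma 4.2,*

$$L\int_\Omega|p|e^2\,dx\le G+\tfrac12\|e\|^2+|\Lambda e|^2. \tag{4.9}$$

*Proof.* We have $-\Delta e+qe=v$ with $q=\int_0^1d'(y'+te)\,dt\ge0$.

*Case (A).* By (4.4), $L\|p\|_\infty\le\lambda$ and $\|\Delta p\|\le K(1+Lc_P^2)$. Hence $p$ varies by at most $1/(8L)$ over distances up to $2\ell$.

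Let $\omega$ be the union of the cubes containing a point with $|p|>1/(4L)$. If $\omega$ is empty, (4.9) is clear. Otherwise set $\zeta=(1-\operatorname{dist}(\cdot,\omega)/\ell)_+$. Since $H\le\ell$, we have $|p|\ge1/(8L)$ on the support of $\zeta$. Lemma 4.2 gives

$$\|\zeta v\|^2\le8L\int_\Omega|p|v^2\,dx\le64Lu_*G.$$

Testing the equation for $e$ with $\zeta^2e$ yields

$$\|\nabla(\zeta e)\|^2=(\nabla e,\nabla(\zeta^2e))+\|e\nabla\zeta\|^2\le\|\zeta v\|\|e\|+\ell^{-2}\|e\|^2\le32Lu_*G+(\tfrac12+\ell^{-2})\|e\|^2.$$

Outside $\omega$ we have $L|p|\le\frac14$. On $\omega$ we use $\zeta=1$ and the Poincaré inequality on each cube. This gives

$$L\int_\Omega|p|e^2\,dx\le\tfrac14\|e\|^2+\lambda\|e\|_{L^2(\omega)}^2\le\tfrac14\|e\|^2+|\Lambda e|^2+\lambda(H/\pi)^2\|\nabla(\zeta e)\|^2.$$

Now (4.9) follows from (4.5).

*Case (B).* Here $\|p\|\le c_P^2K+c_\infty M$ and $\|e\|_\infty\le c_\infty\|v\|$. Therefore

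$$L\int_\Omega|p|e^2\,dx\le C_0\|v\|\|e\|\le\tfrac\nu8\|v\|^2+\tfrac\lambda2\|e\|^2.$$

The Poincaré inequality on the cubes and $\|\nabla e\|^2\le\|v\|\|e\|$ give

$$\|e\|^2\le\lambda^{-1}|\Lambda e|^2+(H/\pi)^2\|v\|\|e\|.$$

By Young's inequality and (4.6),

$$\tfrac\lambda2\|e\|^2\le|\Lambda e|^2+\tfrac\lambda2(H/\pi)^4\|v\|^2\le|\Lambda e|^2+\tfrac\nu8\|v\|^2.$$

It remains to use $\frac\nu4\|v\|^2\le G$. □

Let $\sigma(\mu)=\int y_b\,d\mu^+-\int y_a\,d\mu^-$, with $\sigma(0)=0$ if (4.3) is absent. We define

$$B(\xi,u',\mu):=f_\xi(u')+\langle\mu,y'\rangle-\sigma(\mu)-2\Gamma_p(u').$$

**Lemma 4.4.** *If $(u',\mu)$ is admissible for $\xi$, then*

$$f_\xi(u)\ge B(\xi,u',\mu)+\tfrac14\|S(u)-y'\|^2+\tfrac\nu8\|u-u'\|^2\qquad\forall u\in\mathcal F. \tag{4.10}$$

*In particular, $(b,y')$ is a lower model with $\alpha=\frac12$ for every $b\le B(\xi,u',\mu)$.*

*Proof.* Let $e=S(u)-y'$ and $\omega_d=d(y'+e)-d(y')-d'(y')e$. Then $|\omega_d|\le\frac L2e^2$ and $-\Delta e+d'(y')e=u-u'-\omega_d$. Expanding the squares and testing (4.8) with $e$, we find

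$$f_\xi(u)-f_\xi(u')+\langle\mu,e\rangle=\Gamma_p(u)-\Gamma_p(u')+\tfrac12\|e\|^2+\tfrac12|\Lambda e|^2-(p,\omega_d). \tag{4.11}$$

By Lemma 4.3, the right-hand side is at least $\frac12G-2\Gamma_p(u')+\frac14\|e\|^2$. For feasible $u$ we have $\langle\mu,e\rangle\le\sigma(\mu)-\langle\mu,y'\rangle$. Lemma 4.2 completes the proof. □

**Residual estimates.** The number $B$ involves exact states. It can be bounded using residuals in $H^{-1}(\Omega)$, normed as the dual of $(H_0^1(\Omega),\|\nabla\cdot\|)$. Guaranteed bounds for such residuals are described in [15, Section 5].

Let $\mu\in L^2(\Omega)$ and $y_h,p_h\in H_0^1(\Omega)\cap L^\infty(\Omega)$ with $\|y_h\|_\infty\le y_*+1$. Suppose

$$\begin{aligned}
\|-\Delta y_h+d(y_h)-u'\|_{H^{-1}}&\le\epsilon_y,\\
\|-\Delta p_h+d'(y_h)p_h-y_h+y_d-\Lambda^*(\Lambda y_h-\xi)-\mu\|_{H^{-1}}&\le\epsilon_p.
\end{aligned}$$

Set $L_h=1+\lambda+L\|p_h\|_\infty$ and $\delta_p=c_P(\epsilon_p+c_P^2L_h\epsilon_y)$, and define

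$$\begin{aligned}
\mathcal L_h&=\tfrac12\|y_h-y_d\|^2+\tfrac12|\Lambda y_h-\xi|^2+j(u')+(\mu,y_h)+(p_h,u'-d(y_h))-(\nabla p_h,\nabla y_h),\\
E_h&=\epsilon_y\epsilon_p+\tfrac12L_hc_P^2\epsilon_y^2,\\
\gamma_h&=\min\big\{\Gamma_{p_h}(u')+2u_*|\Omega|^{1/2}\delta_p,\ \ 2\Gamma_{p_h}(u')+\delta_p^2/\nu\big\}.
\end{aligned}$$

The second entry of the minimum is omitted for $\nu=0$. If $j$ is an integral functional, $\Gamma_{p_h}(u')$ is obtained by pointwise minimization.

**Lemma 4.5.** *We have*

$$\|y'-y_h\|\le c_P\epsilon_y,\qquad|f_\xi(u')+(\mu,y')-\mathcal L_h|\le E_h,\qquad\Gamma_p(u')\le\gamma_h.$$

*Hence $b_h:=\mathcal L_h-E_h-\sigma(\mu)-2\gamma_h\le B(\xi,u',\mu)$. For fixed $(\xi,u',\mu)$, the bound $b_h$ tends to $B(\xi,u',\mu)$ if $\epsilon_y,\epsilon_p\to0$ and $L_h$ stays bounded. If (4.3) is absent and $\mu=0$, then*

$$m(\xi)-b_h\le2E_h+2\gamma_h. \tag{4.12}$$

*Proof.* Let $e=y'-y_h$, and denote the adjoint residual by $r_p$. Monotonicity of $d$ gives $\|\nabla e\|\le\epsilon_y$. Testing the state equation with $p_h$ shows

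$$f_\xi(u')+(\mu,y')-\mathcal L_h=-\langle r_p,e\rangle+\tfrac12\|e\|^2+\tfrac12|\Lambda e|^2-\big(p_h,d(y')-d(y_h)-d'(y_h)e\big).$$

This is at most $E_h$ in modulus. Further,

$$(-\Delta+d'(y'))(p-p_h)=-r_p+e+\Lambda^*\Lambda e-(d'(y')-d'(y_h))p_h,$$

so that $\|p-p_h\|\le\delta_p$. By definition,

$$\Gamma_p(u')=\max_{u\in U_{ad}}\big[\Gamma_{p_h}(u')-\Gamma_{p_h}(u)+(p-p_h,u'-u)\big].$$

This gives $|\Gamma_p(u')-\Gamma_{p_h}(u')|\le2u_*|\Omega|^{1/2}\delta_p$. For $\nu>0$, Lemma 4.2 yields

$$(p-p_h,u'-u)\le\delta_p^2/\nu+\tfrac\nu4\|u-u'\|^2\le\delta_p^2/\nu+\Gamma_{p_h}(u)+\Gamma_{p_h}(u').$$

Thus $\Gamma_p(u')\le\gamma_h$, and the convergence of $b_h$ follows as well. Finally, (4.12) follows from $m(\xi)\le f_\xi(u')$. □

With $\Lambda=0$, $\xi=0$ and $\mu=0$, the same calculation provides the upper bound $f^+=\mathcal L_h+E_h$. If (4.3) is present, the feasibility of the single control $u_h$ must also be checked. This needs a maximum-norm bound for its state error, for instance from the residual in $W^{-1,4}(\Omega)$ by [11, Theorem 8.16].

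We can now state the verification theorem for the control problem.

**Theorem 4.6.** *Let Assumption 4.1 hold, and let $\Lambda$ be chosen by (4.5) or (4.6), respectively. For $i=0,\dots,J$, let $(u_i,\mu_i)$ be admissible for $\xi_i$, and let $b_i\le B(\xi_i,u_i,\mu_i)$. Let $u_h\in\mathcal F$ satisfy $f(u_h)\le f^+$ and $|\Lambda S(u_h)-\xi_0|\le\rho$. If (2.2) holds, then the control problem has a local solution $\bar u$ with*

$$\|S(\bar u)-S(u_0)\|^2+\tfrac\nu2\|\bar u-u_0\|^2\le r_+^2=4(f^+-b_0)+2\rho^2.$$

*The growth estimate (2.3) holds with $\alpha=\frac12$ and $z_0=S(u_0)$.*

*Proof.* By Lemma 4.4, Theorem 2.4 applies. Its solution satisfies $f_{\xi_0}(\bar u)\le f^++\rho^2/2$. Insert this in (4.10). □

It remains to show that these hypotheses can be met. With state constraints, we use the linearized Slater condition at $\bar u$: there are $\hat u\in U_{ad}$ and $s>0$ such that

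$$y_a+2s\le S(\bar u)+S'(\bar u)(\hat u-\bar u)\le y_b-2s\quad\text{in }\bar\Omega. \tag{4.13}$$

In that case we require

$$sM\ge j(\hat u)-\min_{U_{ad}}j+2Kc_P^2u_*|\Omega|^{1/2}. \tag{4.14}$$

The right-hand side does not depend on $\Lambda$, so $M$ can be chosen before the grid.

**Theorem 4.7.** *Let Assumption 4.1 hold, and let $\bar u$ be a strict local solution. If (4.3) is present, assume (4.13) and (4.14). Fix $\Lambda$ as in Theorem 4.6.*

*(i) For every sufficiently small $\rho$, the hypotheses of Theorem 4.6 can be satisfied with bounds $b_i$ from Lemma 4.5 and with $\|S(\bar u)-S(u_0)\|\le r_+\le2\rho$.*

*(ii) Under growth of order $k$, data of accuracy $\delta$ exist for all small $\delta$, with $\rho$ and the points chosen as in Theorem 3.4. All such data pass the test, with $r_+\le C\delta^{1/k}$ and $J\le C\delta^{-(n-1)(1/2-1/k)}$.*

*(iii) Under quadratic growth, $J$ is bounded independently of $\delta$. With $O(|\log\delta|)$ auxiliary problems, (2.3) is verified with $c>0$ and $\rho'$ independent of $\delta$.*

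*Proof.* *Step 1: multipliers.* Let $u'$ minimize $f_\xi$ on $\mathcal F$ locally in the norm of $L^2(\Omega)$, and let $\|\Lambda^*(\Lambda y'-\xi)\|\le1$. If (4.3) is present, assume that (4.13) holds at $u'$ with $s$ in place of $2s$. We claim that there is an admissible pair $(u',\mu)$ with $B(\xi,u',\mu)=f_\xi(u')$.

Put $w=y'-y_d+\Lambda^*(\Lambda y'-\xi)$ and $z_u=S'(u')(u-u')$. If $u\in U_{ad}$ and $y'+z_u$ satisfies (4.3) strictly, then $u'+t(u-u')$ is feasible for small $t>0$. Local optimality and convexity of $j$ give

$$(w,z_u)+j(u)-j(u')\ge0. \tag{4.15}$$

Without state constraints this holds on all of $U_{ad}$, and the claim follows with $\mu=0$.

Otherwise, convex combinations with $\hat u$ extend (4.15) to all $u\in U_{ad}$ with $y_a\le y'+z_u\le y_b$. So $u'$ solves a convex problem with Slater point $\hat u$. The multiplier theorem for convex problems [14, Section 6.1] gives a measure $\mu$, supported in the contact set, with $\langle\mu,y'\rangle=\sigma(\mu)$ and

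$$(w,z_u)+\langle\mu,z_u\rangle+j(u)-j(u')\ge0\qquad\forall u\in U_{ad}.$$

The last inequality says that $\Gamma_p(u')=0$. For $u=\hat u$ we have

$$\langle\mu,z_{\hat u}\rangle=\langle\mu,y'+z_{\hat u}\rangle-\sigma(\mu)\le-s|\mu|(\Omega),\qquad(w,z_{\hat u})\le2Kc_P^2u_*|\Omega|^{1/2}.$$

By (4.14), $|\mu|(\Omega)\le M$, which proves the claim. The support of $\mu$ is compact in $\Omega$, because $y_a<0<y_b$ on $\partial\Omega$.

*Step 2: absence of a duality gap.* Step 1 applies to $u'=\bar u$ and $\xi=\bar\xi$. By Lemma 4.4, Assumption 3.1 holds.

Let $u_\xi$ minimize $f_\xi$, and let $\xi\to\bar\xi$. By (3.1), $S(u_\xi)\to\bar y$, and hence $u_\xi\rightharpoonup\bar u$. By compactness,

$$S(u_\xi)+S'(u_\xi)(\hat u-u_\xi)\to\bar y+S'(\bar u)(\hat u-\bar u)\quad\text{uniformly}$$

in the state-constrained case. Moreover, $\Lambda^*(\Lambda S(u_\xi)-\xi)\to0$.

After decreasing $R$, Step 1 therefore applies to $u_\xi$ whenever $|\xi-\bar\xi|\le2R$. It gives an admissible pair with $B(\xi,u_\xi,\mu_\xi)=m(\xi)$, and the second inequality in (4.7) is strict.

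*Step 3: approximation.* Mollifications $\mu_l$ of $\mu_\xi$ belong to $L^2(\Omega)$, have mass at most $M$, and converge weakly-$*$. Mollifying $\mu_\xi^\pm$ separately and using the sublinearity of $\sigma$ shows $\limsup\sigma(\mu_l)\le\sigma(\mu_\xi)$. The adjoint states converge in $L^2(\Omega)$. Since $B\le m(\xi)$ for admissible pairs, it follows that $B(\xi,u_\xi,\mu_l)\to m(\xi)$.

For fixed $\mu_l$, the number $B$ depends continuously on the control, and controls near $u_\xi$ remain admissible. Uniformly bounded $H^1$-approximations of the state and the adjoint state have residuals tending to zero. Lemma 4.5 thus yields lower models with arbitrarily small defect at every $\xi$ with $|\xi-\bar\xi|\le2R$. All points used in Theorems 3.3 and 3.4 lie in this ball.

As $u_h$ we take any feasible control close enough to $\bar u$. If (4.3) is present, such controls exist with strictly feasible states, namely $\bar u+t(\hat u-\bar u)$ for small $t>0$. Hence data of every accuracy exist, and Theorems 3.3 and 3.4 with $\alpha=\frac12$ give (i)–(iii). □

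For $\nu>0$ it suffices that $\bar u$ is a strict local solution in the norm of $L^2(\Omega)$. Indeed, Step 1 and (4.10) then give

$$f(u)-f(\bar u)\ge\tfrac\nu8\|u-\bar u\|^2-\tfrac\lambda2\|S(u)-\bar y\|^2\qquad\forall u\in\mathcal F.$$

So controls outside a fixed $L^2$-ball have uniformly larger objective values if their states are close to $\bar y$. Both strictness and growth carry over to the distance of the states.

In particular, (iii) applies in case (A) with $\nu>0$ whenever $f''(\bar u)[v,v]>0$ for all non-zero critical directions at a stationary point $\bar u$, since this implies quadratic growth [8]. In this situation the radius is linear in the errors.

**Corollary 4.8.** *In Theorem 4.7, let $\nu>0$, let (4.3) be absent, and assume quadratic growth. Suppose that the auxiliary controls are admissible and the discrete adjoint states are uniformly bounded. Suppose also that $\epsilon_y+\epsilon_p+\Gamma_{p_h}(u')^{1/2}\le\eta$ in every application of Lemma 4.5, including the one for $u_h$. If $\eta>0$ and $\|S(u_h)-\bar y\|$ are small, the test succeeds with a bounded number of points and*

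$$r_+\le C\big(\eta+\|S(u_h)-\bar y\|\big).$$

*Proof.* By (4.12), all defects are $O(\eta^2)$. Apply (4.10) with $u'=u_h$, $\xi=\Lambda S(u_h)$ and $u=\bar u$. Together with Lemma 4.5 this gives

$$f^+-f(\bar u)\le C\eta^2+\tfrac\lambda2\|S(u_h)-\bar y\|^2.$$

Take $\xi_0=\Lambda y_h$, where $y_h$ is the discrete state for $u_h$. The data then have accuracy $\delta=C'(\eta+\|S(u_h)-\bar y\|)^2$ for large $C'$, and Theorem 4.7 applies. □

**The two-norm discrepancy.** Case (B) uses no derivative of $j$. Theorem 4.6 can also be applied to locally convex integrands. Let $j(u)=\int_\Omega\phi(x,u)\,dx$ with continuous $\phi:\bar\Omega\times\mathbb R\to\mathbb R$, and let (4.3) be absent. Suppose that $\phi(x,\cdot)$ is strongly convex with modulus $\nu>0$ on $[u_h(x)-t_0,u_h(x)+t_0]$. Intersect the box with this tube and apply Theorem 4.6 with $u_0=u_h$.

The minimizer $\Theta(x,\tau)$ of $t\mapsto\phi(x,t)+\tau t$ on the reduced interval is $\nu^{-1}$-Lipschitz in $\tau$. If $\bar p$ and $p^h$ are the exact adjoint states of $\bar u$ and $u_h$ for $f$, then $\bar u=\Theta(\cdot,\bar p)$. Estimating $\bar p-p^h$ by (4.4) gives

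$$\|\bar u-u_h\|_\infty\le\|\Theta(\cdot,p^h)-u_h\|_\infty+\frac{c_\infty}\nu\big(1+L\|p^h\|_\infty\big)r_+.$$

If this is less than $t_0$, then $\bar u$ is an $L^\infty$-local solution of the problem without the tube.

## 5. A control problem whose minimum is not robustly unique

We conclude with a problem of type (A) that has quadratic growth, although $f''$ is negative in a direction of every extended critical cone.

**Data.** Let $\Omega=(-1,1)$, $u_a=-1$, $u_b=1$, $\nu=0$ and $d=\frac12\tanh$, so that $|d''|\le\frac25$. For $\kappa>0$ put

$$\bar u=-\operatorname{sign}x,\qquad\bar y=S(\bar u),\qquad\bar p=\kappa x(1-x^2)^2,\qquad y_d=\bar y+\bar p''-d'(\bar y)\bar p.$$

Then $\bar u$ is stationary with adjoint state $\bar p$. The state $\bar y$ is odd and negative on $(0,1)$. Hence $\bar p\,d''(\bar y)>0$ almost everywhere.

**Quadratic growth.** Let $u\in U_{ad}$, $v=u-\bar u$, $e=S(u)-\bar y$ and $I=\int|x|(1-x^2)^2|v|\,dx$. Comparison with the Green function gives

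$$2\|e\|_\infty\le\int(1-x^2)|v|\,dx.$$

For $t>0$, the integral of $1-x^2$ over $\{|x|(1-x^2)<t\}$ is at most $5t$. Indeed, the part with $x^2\le\frac12$ contributes at most $4t$, and the rest at most $t$. Since $|v|\le2$, we get $2\|e\|_\infty\le I/t+10t$. Optimizing over $t$ gives $\|e\|_\infty^2\le10I$.

Now use (4.11) without the penalty, and $\int|\bar p|\,dx=\kappa/3$. This yields

$$f(u)-f(\bar u)\ge\kappa I+\tfrac12\|e\|^2-\tfrac15\cdot\tfrac\kappa3\cdot10I\ge\tfrac12\|e\|^2.$$

Thus Theorem 4.7(iii) applies for every $\kappa$.

**Negative curvature.** Let $z$ solve $-z''+d'(\bar y)z=0$ with $z(-1)=0$ and $z(1)=1$. Fix $\kappa$ so large that

$$\int(1-\bar p\,d''(\bar y))z^2\,dx<0. \tag{5.1}$$

The indicator function $v_\varepsilon$ of $(1-\varepsilon,1)$ is a feasible direction. Its linearized state $z_\varepsilon$ equals $t_\varepsilon z$ on $(-1,1-\varepsilon)$ for some $t_\varepsilon>0$. On the remaining interval, comparison gives $0\le z_\varepsilon\le t_\varepsilon z$. Hence $z_\varepsilon/t_\varepsilon\to z$ in $L^2(\Omega)$, and

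$$f''(\bar u)[v_\varepsilon,v_\varepsilon]=\int(1-\bar p\,d''(\bar y))z_\varepsilon^2\,dx<0$$

for small $\varepsilon$. The direction $v_\varepsilon$ is supported where $|\bar p|\le4\kappa\varepsilon^2$. So the coercivity used in [7, 10], on feasible directions supported in $\{|\bar p|\le\tau\}$, fails for every $\tau>0$.

**Loss of uniqueness.** Choose a smooth cut-off $\zeta$ with values in $[0,1]$ that vanishes on $(1-\varepsilon,1)$ and equals one on $(-1,1-2\varepsilon)$. Let $|\zeta^{(i)}|\le C\varepsilon^{-i}$ for $i=1,2$. Replace $\bar p$ by $\zeta\bar p$ in the definition of $y_d$. Since $\bar p(1)=\bar p'(1)=0$, the target changes by $O(\sqrt\varepsilon)$ in $L^2(\Omega)$.

The control $\bar u$ remains stationary, and the first derivative in the direction $v_\varepsilon$ now vanishes. By (5.1), the second derivative in that direction is still negative for small $\varepsilon$. Thus $\bar u$ is not a local solution of the perturbed problem.

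On the other hand, the growth estimate shows that the perturbed global solutions have states within $O(\sqrt\varepsilon)$ of $\bar y$. Every neighborhood of $\bar u$ therefore contains two stationary points of problems with arbitrarily close targets.

Consequently, no criterion whose hypotheses survive small changes of the target can prove that a fixed neighborhood of $\bar u$ contains only one stationary point. Local uniqueness cannot be added to a test of this kind that covers all strict local minima.
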